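# Equilibrium seeking with biased agents: two counterexamples and a short proof for entrywise susceptibility and large gain

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the convergence theorem of Franci, Fabiani and Zino for generalized Nash equilibrium (GNE) seeking with a state-dependent susceptibility. The theorem cannot be proved at full strength: two counterexamples show that it is false as stated. We give a short, self-contained proof of a corrected version for the same algorithm and the same strongly monotone games. Global convergence holds if each susceptibility is a positive Lipschitz function of the single entry it acts on, the step-sizes are comparable and satisfy explicit upper bounds, the relaxation parameter lies in $[0,1)$, and the consensus gain is large enough.**

## I. Introduction

In a generalized Nash equilibrium problem (GNEP) under partial-decision information, each agent estimates the decisions of its opponents by communicating with its neighbors. With linear averaging, Pavel [2] showed that a large consensus gain gives the resulting operator a restricted monotonicity property, so that splitting methods apply. One such method is Malitsky's golden ratio algorithm [3], which was brought to GNEPs as the relaxed forward-backward (rFB) scheme in [4]. Its sharp relaxation range for monotone problems was found in [5]. Li, Pavel, Antsaklis and Lin [6] recently proved that, with affine constraints and linear averaging, the unrelaxed primal-dual iteration also converges for small step-sizes.

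To model biased agents, Franci, Fabiani and Zino [1] multiply the graph Laplacian by the state-dependent susceptibility matrix of [7]. Their main result [1, Th. 1] asserts that the rFB scheme still converges. Their later work [8] proposes other algorithms for Nash equilibrium problems with such biases. The proof in [1] rests on the cocoercivity of the biased Laplacian. That operator need not be monotone, and the gap affects the conclusion as well as the argument.

Our contribution is two-fold. First, we prove global convergence of the scheme for entrywise Lipschitz susceptibilities, large gain, and small, comparable step-sizes (§IV). Second, we disprove the original statement (§V). If a susceptibility may depend on an agent's whole estimate vector, convergence can fail for all large gains. If it is entrywise, the gain threshold of [1] is still insufficient. Remark 1 lists every difference between the two theorems.

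The argument of [1] combines a consensus theorem for time-varying averaging, the Baillon–Haddad theorem, a spectral test for averagedness, the restricted monotonicity lemmas of [2], and the convergence analyses of [3], [4]. Ours needs none of these. It applies the mean value theorem to two explicit functions and adds the results.

Several ingredients have precedents. The first function is a diagonal integral Lyapunov function of Persidskii type [9]. The second resembles the mixed potential of Brayton and Moser [10], and primal-dual cross terms like the ones it contains appear in [11] and, most closely, in [6]. The use of two consecutive projection inequalities comes from [3]. The counterexamples follow the classical method of averaging.

*Notation:* $\mathrm{N}_\Omega$ and $\mathrm{proj}_\Omega$ are the normal cone of, and the projection onto, a closed convex set $\Omega$. We write $\|u\|_M^2=\langle Mu,u\rangle$. A graph with weights $w_{il}=w_{li}\ge0$ has degrees $d_i$, maximal degree $d_{\max}$, and Laplacian $L$ with second smallest eigenvalue $s_2(L)$. Recall that $0\preceq L\preceq 2d_{\max}I$. We set $L_n=L\otimes I_n$.

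## II. Problem formulation

Each of $N\ge2$ agents solves

$$\min_{x_i\in\Omega_i}\ J_i(x_i,x_{-i})\quad\text{s.t.}\quad Cx\le d, \tag{1}$$

where $x=\mathrm{col}(x_1,\dots,x_N)\in\Omega=\prod_i\Omega_i\subset\mathbb R^n$ and $C=[C_1\ \cdots\ C_N]\in\mathbb R^{m\times n}$. The standing assumptions below all follow from those of [1].

*Standing Assumption 1:* Each $J_i$ is convex and $\mathcal C^1$ in $x_i$, each $\Omega_i$ is a compact box, and $\mathcal X=\{x\in\Omega\mid Cx\le d\}$ is nonempty. □

*Standing Assumption 2:* The map $F=\mathrm{col}((\nabla_{x_i}J_i)_i)$ is $\eta$-strongly monotone and $\ell_F$-Lipschitz. □

*Standing Assumption 3:* The agents communicate over a connected undirected graph. □

A continuous, strongly monotone variational inequality on a nonempty closed convex set has exactly one solution [12, Th. 2.3.3]. For $F$ on $\mathcal X$, this solution $x^*$ is the variational GNE (v-GNE). Since $\mathcal X$ is a polyhedron, $x^*$ is characterized by the existence of $\lambda^\circ$ with

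$$-F(x^*)-C^\top\lambda^\circ\in\mathrm N_\Omega(x^*),\qquad Cx^*-d\in \mathrm N_{\mathbb R^m_{\ge0}}(\lambda^\circ). \tag{2}$$

## III. GNE seeking with agents' susceptibility

### A. The algorithm

Agent $i$ stores an estimate $\hat x_i\in\mathbb R^n$ of $x$, a multiplier $\lambda_i\in\mathbb R^m$, and an auxiliary variable $z_i\in\mathbb R^m$. These are stacked into $\omega=\mathrm{col}(\hat x,z,\lambda)$.

The index $j\in\{1,\dots,n\}$ refers to scalar entries of $x$, and $o(j)$ is the agent controlling entry $j$. The matrix $\mathcal R$ extracts the actual decisions $x=\mathcal R\hat x=\mathrm{col}((\hat x_{o(j)j})_j)$. The matrix $\mathcal S$ extracts the remaining entries, which we call *estimate coordinates*. The map $F_p(\hat x)=\mathrm{col}((\nabla_{x_i}J_i(\hat x_i))_i)$ has a Lipschitz constant $\ell_p\le\ell_F$ and satisfies $F_p(\mathbf 1_N\otimes x)=F(x)$.

*Standing Assumption 4:* The susceptibility matrix $A(\hat x)$ is diagonal. Its entry $a_{ij}$ is a function of $\hat x_i\in\Omega$ with values in $[\sigma,1]$, where $\sigma>0$. □

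Let $\mathbf C=\mathrm{diag}(C_1,\dots,C_N)$ and $\mathbf d=\frac1N\mathbf 1_N\otimes d$. (The factor $1/N$ is missing in [1], which turns the constraint into $Cx\le Nd$. Our counterexamples work with either convention.) For a gain $c>0$, define

$$\mathcal A(\omega)=\begin{bmatrix}\mathcal R^\top(F_p(\hat x)+\mathbf C^\top\lambda)+cA(\hat x)L_n\hat x\\ -L_m\lambda\\ L_m\lambda+\mathbf d-\mathbf Cx+L_mz\end{bmatrix},\qquad \mathcal B=\mathrm N_{\mathcal K}, \tag{3}$$

where $\mathcal K=\{\omega\mid x\in\Omega,\ \lambda\ge0\}$ is a product of intervals. We regard $\mathcal A$ as an operator on $\mathcal K_0=\{\omega\in\mathcal K\mid\hat x\in\Omega^N\}$.

Each scalar coordinate $q$ of $\omega$ has a step-size $\gamma_q>0$. Put $\Phi=\mathrm{diag}((\gamma_q^{-1})_q)$ and $\gamma=\max_q\gamma_q$. Starting from $\omega^0,\bar\omega^{-1}\in\mathcal K_0$, the rFB scheme [1, Eq. (8)] is

$$\bar\omega^k=(1-\delta)\omega^k+\delta\bar\omega^{k-1},\qquad \omega^{k+1}=\mathrm{proj}_{\mathcal K}\big(\bar\omega^k-\Phi^{-1}\mathcal A(\omega^k)\big). \tag{4}$$

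### B. The original claim

Theorem 1 of [1] asserts that (4) converges to a zero of $\mathcal A+\mathcal B$, and that $x^k\to x^*$, when

$$\frac{\sqrt5-1}{2}\le\delta\le1,\quad \gamma\le\frac1{2\delta(2\ell_{\mathcal A}+1)},\quad c>c_{\min}=\frac{(\ell_p+\ell_F)^2/(4\eta)+\ell_p}{\sigma\kappa s_2(L)}. \tag{5}$$

Here $\ell_{\mathcal A}$ is meant to be a Lipschitz constant of $\mathcal A$. The discretization parameter $\kappa>0$ and the step-sizes are also subject to an upper bound [1, Standing Assumptions 5, 6].

The proof uses [1, Lemma 2], according to which $\hat x\mapsto A(\hat x)L_n\hat x$ is cocoercive. This fails even for constant $A$. For two agents joined by a unit edge, $A=\mathrm{diag}(1,\frac12)$ and $y=(2,3)^\top$ give $\langle y,ALy\rangle=-\frac12$.

### C. Zeros and invariance

Let $v=\hat x-\mathbf 1_N\otimes x$ denote the estimation error.

*Lemma 1:*

i) $\|v\|\le K\|\mathcal SL_n\hat x\|$ for a constant $K$ independent of $\hat x$.

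ii) The zeros of $\mathcal A+\mathcal B$ form a nonempty set that does not depend on $c$. Each zero satisfies $\hat x=\mathbf 1_N\otimes x^*$ and $L_m\lambda=0$.

iii) If $0\le\delta<1$ and $\gamma c\,d_{\max}\le1-\delta$, then $\omega^k,\bar\omega^k\in\mathcal K_0$ for all $k$. □

*Proof:* i) We have $\mathcal Rv=0$ and $L_nv=L_n\hat x$. If also $\mathcal SL_nv=0$, then $\langle v,L_nv\rangle=0$. Thus $v$ is a consensus vector, and $\mathcal Rv=0$ forces $v=0$. Hence $\mathcal SL_n$ is injective on $\ker\mathcal R$.

ii) At a zero, the unconstrained rows give $\mathcal SL_n\hat x=0$ and $L_m\lambda=0$. So $v=0$, the term containing $c$ vanishes, and all $\lambda_i$ agree. The decision rows and the sum of the multiplier rows are then (2). Conversely, given (2), choose $z$ with $L_mz=\mathbf Cx^*-\frac1N\mathbf 1_N\otimes Cx^*$. This is possible because the blocks on the right sum to zero. Then $\mathrm{col}(\mathbf 1_N\otimes x^*,z,\mathbf 1_N\otimes\lambda^\circ)$ is a zero.

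iii) Only the estimate coordinates $q=(i,j)$ need checking. For these,

$$\hat x_{ij}^{k+1}=\delta\bar\omega_q^{k-1}+(1-\delta-\gamma_qca_{ij}d_i)\,\hat x^k_{ij}+\gamma_qca_{ij}\textstyle\sum_lw_{il}\hat x_{lj}^k$$

is a convex combination, and induction applies. ■

## IV. Convergence analysis

In this section only, we make one further assumption.

*Assumption 5 (entrywise susceptibility):* Each $a_{ij}$ is a Lipschitz function of the scalar $\hat x_{ij}$ alone. □

The three attitudes considered in [1], namely $1-s^2$, $(1-s)/2$ and $s^2$, are of this form. Under Assumption 5, $\mathcal A$ has a Lipschitz constant $\ell$ on $\mathcal K_0$, which depends on $c$. We extend each $a_{ij}$ continuously to $\mathbb R$ by constants.

Fix $\rho\in(0,1]$ and a zero $\omega^*=\mathrm{col}(\mathbf 1_N\otimes x^*,z^*,\lambda^*)$. Suppose that $c\ge1$ and that $\gamma_q\ge\rho\gamma$ for all $q$. The letter $K$ denotes positive constants that depend only on the game, the graph, the functions $a_{ij}$, $\rho$ and $\omega^*$. They never depend on $c$, $\gamma$, $\delta$ or the initial condition.

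Set $p_q(s)=a_{o(j)j}(s)/a_{ij}(s)$ if $q=(i,j)$ is a coordinate of $\hat x$, and $p_q=1$ otherwise. Thus $p_q$ differs from $1$ only on estimate coordinates. Let $h(x)\in\mathbb R^n$ have $j$-th entry $\int_{x_j^*}^{x_j}ds/a_{o(j)j}(s)$. Our two functions are

$$V(\omega)=\sum_q\frac{\gamma}{\gamma_q}\int_{\omega_q^*}^{\omega_q}p_q(s)(s-\omega_q^*)\,ds,$$

$$H(\omega)=\tfrac c2\langle\hat x,L_n\hat x\rangle+\langle F(x^*)+\mathbf C^\top\lambda,h(x)\rangle+\langle\mathbf d-\mathbf Cx^*+L_mz,\lambda-\lambda^*\rangle .$$

We also write

$$P(\omega)=\mathrm{diag}((p_q(\omega_q))_q),\quad M(\omega)=\mathrm{diag}(A(\hat x)^{-1},I,I),\quad e(\omega)=\mathrm{col}(x-x^*,v,L_m\lambda).$$

On $\mathcal K_0$ we have $V\ge\frac\sigma2\|\omega-\omega^*\|^2$ and $I\preceq M\preceq I/\sigma$. The gradient $\nabla V=\gamma\Phi P(\omega)(\omega-\omega^*)$ is $K$-Lipschitz there, because the nonconstant weights act only on bounded coordinates.

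The next lemma shows that $V$ dissipates $e$ up to a term in $v$, and that $M\mathcal A$ is a gradient up to a term in $e$.

*Lemma 2:* Let $\mu=\min\{\eta/2,1/(2d_{\max})\}$. For all $\omega\in\mathcal K_0$:

i) $\langle P(\omega)(\omega-\omega^*),\mathcal A(\omega)\rangle\ge\mu\|e(\omega)\|^2-Kc\|v\|^2$;

ii) $\|\nabla H(\omega)-M(\omega)\mathcal A(\omega)\|\le K\|e(\omega)\|$ and $H(\omega)\ge-K(1+V(\omega))$. □

*Proof:* i) The vector $\mathcal A(\omega^*)$ vanishes on estimate coordinates, so

$$\langle P(\omega)(\omega-\omega^*),\mathcal A(\omega^*)\rangle=\langle\omega-\omega^*,\mathcal A(\omega^*)\rangle\ge0.$$

Subtract this quantity from the left side of i). The skew-symmetric terms cancel, leaving

$$\langle x-x^*,F_p(\hat x)-F(x^*)\rangle+\langle\lambda,L_m\lambda\rangle+c\langle\Psi(\hat x),L_n\hat x\rangle,$$

where $\Psi(\hat x)$ has entries $a_{o(j)j}(\hat x_{ij})(\hat x_{ij}-x_j^*)$.

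The first term is at least $\eta\|x-x^*\|^2-\ell_F\|x-x^*\|\|v\|\ge\frac\eta2\|x-x^*\|^2-K\|v\|^2$. The second is at least $\|L_m\lambda\|^2/(2d_{\max})$. Since $\Psi$ is Lipschitz on $\Omega^N$ and maps consensus vectors to consensus vectors, the third equals

$$c\langle\Psi(\hat x)-\Psi(\mathbf 1_N\otimes x),L_nv\rangle\ge-Kc\|v\|^2.$$

Adding and subtracting $\mu\|v\|^2$ gives i), because $c\ge1$.

ii) Differentiation gives

$$\nabla H-M\mathcal A=\mathrm{col}\Big(A^{-1}\mathcal R^\top\big(F(x^*)-F_p(\hat x)\big),\ 2L_m\lambda,\ \mathbf C\big(h(x)+x-x^*\big)-L_m\lambda\Big),$$

and $\|h(x)\|\le\|x-x^*\|/\sigma$. This proves the first bound. For the second, the first term of $H$ is nonnegative, and the other two are at most $K(1+\|\omega-\omega^*\|^2)$ in absolute value. ■

*Theorem 1:* Let Standing Assumptions 1–4 and Assumption 5 hold, and fix $\rho\in(0,1]$. There is $c_0$, depending only on the game, the graph, the functions $a_{ij}$ and $\rho$, with the following property. If $c\ge c_0$, $0\le\delta<1$, all step-sizes lie in $[\rho\gamma,\gamma]$, and

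$$\gamma\le\min\Big\{\frac{1-\delta}{c\,d_{\max}},\ \frac{\sqrt\sigma}{2\ell}\Big\}, \tag{6}$$

then, for all $\omega^0,\bar\omega^{-1}\in\mathcal K_0$, the sequence $\omega^k$ in (4) converges to a zero of $\mathcal A+\mathcal B$. In particular, $x^k$ converges to the v-GNE. □

*Proof:* By Lemma 1 iii), the iterates stay in $\mathcal K_0$. Put $e^k=e(\omega^k)$ and

$$u^k=\omega^{k+1}-\bar\omega^k,\qquad g^k=\Phi u^k+\mathcal A(\omega^k),\qquad U_k=\|u^k\|^2+\|u^{k-1}\|^2+\|u^{k-2}\|^2.$$

The averaging step in (4) reads

$$\bar\omega^{k+1}=\bar\omega^k+(1-\delta)u^k,\qquad\omega^k=\bar\omega^k+\delta u^{k-1}. \tag{7}$$

Hence $\omega^{k+1}-\omega^k=u^k-\delta u^{k-1}$, and

$$\|\zeta-\omega^k\|^2\le\|u^k\|^2+\|u^{k-1}\|^2\quad\text{for all }\zeta\in[\bar\omega^k,\bar\omega^{k+1}]. \tag{8}$$

The projection acts coordinatewise, so

$$g_q^k\,(\omega_q-\omega_q^{k+1})\ge0\quad\text{for all }q\text{ and all }\omega\in\mathcal K. \tag{9}$$

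In particular, $g^k$ vanishes on estimate coordinates. From now on, let $k\ge1$.

*Step 1: the increment of $V$.* The mean value theorem and (8) give

$$\begin{aligned}\frac{V(\bar\omega^{k+1})-V(\bar\omega^k)}{1-\delta}&\le\langle\nabla V(\omega^k),u^k\rangle+KU_k\\&=\gamma\langle\omega^k-\omega^*,g^k\rangle-\gamma\langle P(\omega^k)(\omega^k-\omega^*),\mathcal A(\omega^k)\rangle+KU_k.\end{aligned}$$

Apply (9) at step $k$ with $\omega=\omega^*$, and then at step $k-1$ with $\omega=\omega^{k+1}$. Since $\|\gamma\Phi\|\le1/\rho$ and $\gamma\ell\le1/2$,

$$\gamma\langle\omega^k-\omega^*,g^k\rangle\le\gamma\langle\omega^k-\omega^{k+1},g^k\rangle\le\gamma\langle\omega^k-\omega^{k+1},g^k-g^{k-1}\rangle\le KU_k.$$

On an estimate coordinate, $u_q^k=-\gamma_qca_{ij}(L_n\hat x^k)_q$. Lemma 1 i) therefore gives $\gamma c\|v^k\|\le K\|u^k\|$. Using Lemma 2 i) and $\gamma c\le1/d_{\max}$, we obtain

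$$\frac{V(\bar\omega^{k+1})-V(\bar\omega^k)}{1-\delta}\le-\mu\gamma\|e^k\|^2+\frac K{\gamma c}U_k. \tag{10}$$

*Step 2: the increment of $H$.* By the mean value theorem, there is $\zeta\in[\bar\omega^k,\bar\omega^{k+1}]$ such that, with $M=M(\zeta)$,

$$\frac{H(\bar\omega^{k+1})-H(\bar\omega^k)}{1-\delta}=\langle M\mathcal A(\omega^k),u^k\rangle+\langle M(\mathcal A(\zeta)-\mathcal A(\omega^k)),u^k\rangle+\langle\nabla H(\zeta)-M\mathcal A(\zeta),u^k\rangle.$$

Taking $\omega=\bar\omega^k$ in (9) gives $\mathcal A_q(\omega^k)u_q^k\le-(u_q^k)^2/\gamma$. As $M$ is diagonal, the first term is at most $-\|u^k\|_M^2/\gamma$. By Young's inequality, (6) and (8), the second is at most

$$\frac{\|u^k\|_M^2}{2\gamma}+\frac{\gamma\ell^2}{2\sigma}\|\zeta-\omega^k\|^2\le\frac{\|u^k\|_M^2}{2\gamma}+\frac{\|u^k\|^2+\|u^{k-1}\|^2}{8\gamma}.$$

By Lemma 2 ii), and since $e$ is affine, the third is at most

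$$K\big(\|e^k\|+\|\zeta-\omega^k\|\big)\|u^k\|\le\frac{\|u^k\|^2}{8\gamma}+K\gamma\|e^k\|^2+KU_k.$$

Since $M\succeq I$, these bounds add up to

$$\frac{H(\bar\omega^{k+1})-H(\bar\omega^k)}{1-\delta}\le\frac{\|u^{k-1}\|^2-2\|u^k\|^2}{8\gamma}+K\gamma\|e^k\|^2+KU_k. \tag{11}$$

*Step 3: adding the increments.* Fix one $K$ that works in (10), (11) and Lemma 2 ii). Set

$$\beta=56K,\qquad c_0=\max\{1,\ \beta/d_{\max},\ 2K\beta,\ K\beta/\mu\},\qquad W_k=V(\bar\omega^k)+\tfrac\beta cH(\bar\omega^k).$$

For $c\ge c_0$, we have $\beta\gamma\le1$ and $W_k\ge\frac12(V(\bar\omega^k)-1)$. Add $\beta/c$ times (11) to (10). The coefficient of $\|e^k\|^2$ is nonpositive, so

$$\frac{W_{k+1}-W_k}{1-\delta}\le\frac K{\gamma c}\Big(-12\|u^k\|^2+9\|u^{k-1}\|^2+2\|u^{k-2}\|^2\Big).$$

Since $12>9+2$, summing over $k$ shows that $\bar\omega^k$ is bounded and that $\sum_kU_k<\infty$.

Let $\omega^\infty$ be a cluster point of $\bar\omega^k$. Since $u^k\to0$, passing to the limit in (4) shows that $\omega^\infty$ is a zero of $\mathcal A+\mathcal B$. Step 1 applies to any zero, so (10) holds, with another $K$, for the function $V$ centered at $\omega^\infty$. The sequence $V(\bar\omega^k)$ then has summable upward increments and a subsequence tending to $0$, so it tends to $0$. Thus $\bar\omega^k\to\omega^\infty$, and $\omega^k\to\omega^\infty$ by (7). Lemma 1 ii) gives $x^k\to x^*$. ■

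*Remark 1:* Theorem 1 keeps the games, graphs, initial conditions and conclusion of [1, Th. 1]. It also allows every $\delta\in[0,1)$, including the unrelaxed scheme. It is weaker in four respects.

- It needs Assumption 5. The entrywise dependence cannot simply be dropped, by Proposition 1 below. Lipschitz continuity supplies the constant $\ell$, whose existence (5) also presupposes.
- It replaces $c_{\min}$ by $c_0$, which we have not evaluated in closed form. Proposition 2 shows that $c_{\min}$ is insufficient.
- It excludes $\delta=1$, as it must. In that case $\bar\omega^k=\bar\omega^{-1}$ for all $k$, and convergence to a zero forces the estimate coordinates of $\bar\omega^{-1}$ to be exact already.
- Its step-size conditions differ. The first bound in (6) keeps the estimates in $\Omega^N$. The second follows from the bound in (5), with $\ell_{\mathcal A}=\ell$, when $2\delta\sqrt\sigma\ge1$. We do not know whether the factor $\sqrt\sigma$, or the dependence of $c_0$ on $\rho$, is necessary. □

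## V. Counterexamples

Both examples have two agents with scalar decisions, $m=1$ and $w_{12}=1$. They satisfy Standing Assumptions 1–5 of [1], including Slater's condition, and their susceptibilities are smooth. We fix any $\delta\in[0,1)$, take all step-sizes equal to $\gamma$, and start from $\bar\omega^{-1}=\omega^0$ with $z^0=0$. We write $\hat x_1=(x_1,y_2)$ and $\hat x_2=(y_1,x_2)$.

We interpolate $\bar\omega^k$ linearly, allotting time $(1-\delta)\gamma$ to each iteration. By (7), the velocity of the interpolant is $u^k/\gamma$. Moreover, $|u_q^k|\le\gamma|\mathcal A_q(\omega^k)|$, and $u_q^k=-\gamma\mathcal A_q(\omega^k)$ whenever the projection is inactive.

### A. A general susceptibility can defeat all large gains

*Proposition 1:* Let $\Omega=[-1,1]^2$, $C=0$, $d=1$, and

$$J_1=\tfrac\eta2x_1^2+x_1x_2,\qquad J_2=\tfrac\eta2x_2^2-x_1x_2.$$

Let $a_{11}=(2+x_1y_2)/4$ and $a_{12}=a_{21}=a_{22}=1/2$. Start from $x^0=y^0=(\frac12,0)$ and $\lambda^0=0$. There is $\varepsilon>0$ such that $x^k$ does not converge to the v-GNE $0$ whenever $0<\eta\le\varepsilon$, $c\ge1/\varepsilon$ and $0<\gamma\le(1-\delta)/(2c)$. □

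*Proof:* Assume $\eta\le1$. By Lemma 1 iii), the entries of $f=(\eta x_1+y_2,\ \eta x_2-y_1)$ stay in $[-2,2]$. Let $D_j=x_j-y_j$. The projection onto $[-1,1]$ is nonexpansive and fixes $y_j^{k+1}$, and $a_{jj}+\frac12\in[\frac34,\frac54]$. Therefore

$$|D_j^{k+1}|\le\big(1-\delta-\tfrac34\gamma c\big)|D_j^k|+\delta|\bar D_j^{k-1}|+2\gamma.$$

Induction gives $|D_j^k|,|\bar D_j^k|\le3/c$. The velocities of $\bar x$ and $\bar y$ are thus bounded by an absolute constant.

Suppose the statement fails. Then $\bar x^k\to0$ for each member of a sequence of parameters with $\eta\to0$, $c\to\infty$ and $\gamma\to0$. Place $t=0$ at the first time when $\|\bar x\|=\frac14$. By the velocity bound, there is a fixed $T>0$ such that the interpolants are defined on $[-T,0]$ and satisfy $\frac14\le\|\bar x\|\le\frac12$ there. For small $\gamma$, the projection of $x$ is inactive on this interval, so

$$u^k_{x_j}+2a_{jj}u^k_{y_j}=-\gamma f_j^k.$$

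By the Arzelà–Ascoli theorem, along a subsequence $\bar x$ and $\bar y$ converge uniformly to the same curve $x(t)$. The velocities converge weak-$*$ and the coefficients converge uniformly. Hence

$$(2+x_1x_2/2)\,\dot x_1=-x_2,\qquad2\dot x_2=x_1,\qquad\text{so}\qquad\frac d{dt}\|x\|^2=\frac{x_1^2x_2^2}{4+x_1x_2}.$$

The curve avoids the origin and meets the axes only transversally, so $\|x\|$ is strictly increasing. This contradicts $\|x(-T)\|\ge\frac14=\|x(0)\|$. ■

With $\eta=\varepsilon$ and $\delta=3/4$, any large $c$ and sufficiently small $\gamma$ satisfy (5). This disproves [1, Th. 1].

### B. The original threshold fails for entrywise susceptibility

*Proposition 2:* Let $\Omega=[-\frac12,\frac12]^2$, $C=[1\ \ 1]$, $d=0$, $J_i=\frac\eta2x_i^2-x_i$ and $c=2$. There exist smooth susceptibilities satisfying Standing Assumption 4 and Assumption 5, an initial condition, and $\varepsilon>0$ such that $x^k$ does not converge to the v-GNE $0$ for any $\eta,\gamma\in(0,\varepsilon^2]$. □

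*Proof:* *Construction.* For $0<r\le\frac18$, consider the equation $\dot y=(1-y)(r\sin t-y)$. The substitution $\theta=1/(1-y)$ gives $\dot\theta=(r\sin t-1)\theta+1$. Its only solution that is bounded as $t\to-\infty$ is

$$\theta(t)=\int_0^\infty e^{-s+r\cos(t-s)-r\cos t}\,ds.$$

So any solution $y$ with values in $[-\frac12,\frac12]$ on a left half-line equals the $2\pi$-periodic function $Y=1-1/\theta$.

We have $\int_0^\infty e^{-s}(1-\cos s)\,ds=\frac12$ and $\int_0^\infty e^{-s}(1-\cos s)^2ds=\frac35$. Hence $\theta(0)$ and $\theta(\pi)$ equal $1\mp\frac r2+\frac3{10}r^2+O(r^3)$, and

$$Y(0)+Y(\pi)=r^2/10+O(r^3).$$

Fix $r$ so small that this is positive. Choose $t_0\in(0,\pi/2)$ such that $Y(t)+Y(\pi-t)>2r\sin t$ on $[0,t_0]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, not identically zero, and supported in $(0,r\sin t_0)$. Pairing $t$ with $\pi-t$ gives

$$\int_0^{2\pi}\chi(r\sin t)\,r\sin t\,\big(Y(t)-r\sin t\big)\,dt>0. \tag{12}$$

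For small $\varepsilon>0$, take $a_{11}=a_{22}=\varepsilon\chi+\varepsilon^2$ and $a_{12}(s)=a_{21}(s)=(1-s)/2$. Start from $x_i=2r$, $y_i=0$ and $\lambda_i=1$.

*Energy balance.* By symmetry, $z$ stays zero and both agents have the same values $x$, $y$ and $\xi=\lambda_i-1$. The corresponding components of $\mathcal A$ are

$$\mathcal A_x=\eta x+\xi+2(\varepsilon\chi(x)+\varepsilon^2)(x-y),\qquad\mathcal A_y=(1-y)(y-x),\qquad\mathcal A_\xi=-x.$$

By Lemma 1 iii), $x$ and $y$ stay in $[-\frac12,\frac12]$, so the velocities of $\bar y$ and $\bar\xi$ are uniformly bounded. Put $E_k=(\bar x^k)^2+(\bar\xi^k)^2$. Whenever $E_k\le\frac19$, the values $\xi^{k-1}$ and $\xi^k$ are bounded, and hence $u^{k-1},u^k=O(\gamma)$. For small $\varepsilon$, the projections at step $k$ are then inactive. Since $\eta,\gamma\le\varepsilon^2$, (7) gives

$$E_{k+1}-E_k=4(1-\delta)\gamma\varepsilon\,\big[\chi(\bar x^k)\,\bar x^k(\bar y^k-\bar x^k)+O(\varepsilon)\big], \tag{13}$$

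uniformly in $k$, $\eta$ and $\gamma$.

*The energy stays above $r^2$.* We claim that, for all small $\varepsilon$ and all $\eta,\gamma\in(0,\varepsilon^2]$, we have $E_k>r^2$ for every $k$. Otherwise, along a sequence of parameters with $\varepsilon\to0$, there is a first index $k_*$ with $E_{k_*}\le r^2$. Place it at $t=0$. Since $E_0=4r^2$, it is preceded by a final descent from $4r^2$ to $r^2$. By (13), this descent takes time at least of order $1/\varepsilon$.

A subsequence of the interpolants therefore converges, locally uniformly on $(-\infty,0]$, to a solution of

$$\dot x=-\xi,\qquad\dot\xi=x,\qquad\dot y=(1-y)(x-y),\qquad x^2+\xi^2=r^2,\qquad|y|\le\tfrac12.$$

Up to a time shift, $x=r\sin t$ and $y=Y$. Sum (13) over the $\lceil2\pi/((1-\delta)\gamma)\rceil$ steps before $k_*$ and divide by $4\varepsilon$. The left side is negative by the choice of $k_*$, while the right side tends to the positive integral (12). This proves the claim.

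Fix such an $\varepsilon$ with $\varepsilon+\varepsilon^2<r$. If $x^k\to0$, the projection of $x$ is eventually inactive, so $\mathcal A_x(\omega^k)\to0$. Then $\limsup_k|\xi^k|\le\varepsilon+\varepsilon^2$, which contradicts $E_k>r^2$. ■

In this example $\ell_p=\ell_F=\eta$ and $s_2(L)=2$, so $c_{\min}=\eta/(\sigma\kappa)$. Take $\delta=3/4$ and any sufficiently small $\gamma$ and $\kappa$. Then (5) holds for all small $\eta$, and convergence still fails.

## VI. Conclusion

The convergence theorem of [1] is false under its stated hypotheses, even for smooth susceptibilities and arbitrarily small step-sizes. Its conclusion holds for entrywise Lipschitz susceptibilities when $\delta<1$, the gain is large, and the step-sizes are comparable and satisfy (6). The proof reduces to the two inequalities (10) and (11), each of which absorbs the error term of the other. A sharp gain threshold and the largest admissible step-size remain to be found.
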